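# Sample-Optimal Agnostic Learning of Geometric Concepts in Logarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a parallel algorithm that learns any Boolean function of $s$ halfspaces in $\mathbb R^d$, for constant $d$, with no assumption on the slopes, the distribution or the labels. It comes within $\epsilon$ of the best error in the class from $m=O((s^d+\log(1/\delta))/\epsilon^2)$ examples, which is optimal up to a constant factor. Its parallel time is $O(\log m)$. Its work is $s^{d+\gamma}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$ for any fixed $\gamma>0$, while every learner needs work $\Omega(s^d)$. The same algorithm tolerates malicious classification noise of any rate below $1/2$, with a sample that is optimal up to a factor $\log(1/\epsilon)$. Boosting then gives error $(1+\alpha)\,\mathrm{opt}+\epsilon$, for any fixed $\alpha>0$, with work nearly linear in $s^d/\epsilon$. Finally, we give a distribution-free parallel agnostic learner for concepts bounded by algebraic surfaces.

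**Keywords:** agnostic learning, geometric concepts, parallel algorithms, cuttings

## 1. Introduction

We study the parallel learning of Boolean functions of $s$ halfspaces in a space of constant dimension $d$. Bshouty, Goldman and Mathias [9, Theorem 1 and Corollary 2] showed that such concepts can be learned efficiently in parallel, under any distribution and with malicious classification noise, provided that every hyperplane has one of $r$ known slopes. Their Theorem 1 uses about $(sr)^d/\epsilon^{d+1}$ examples and $(sr)^{d+1}/\epsilon^{d+2}$ processors. For unknown slopes they require a product distribution.

Our main result, Theorem 1, keeps their logarithmic parallel time and strengthens their theorem in four ways.

- The slopes and the distribution are both arbitrary.
- The labels are arbitrary. The algorithm is agnostic and reaches error $\mathrm{opt}+\epsilon$.
- The sample size is $O((s^d+\log(1/\delta))/\epsilon^2)$. Up to a constant factor, this is what a learner with unlimited computation needs.
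- The number of processors grows with $s$ as $s^{d+\gamma}$, for any fixed $\gamma>0$. The exponent $d$ cannot be lowered.

To our knowledge, this sample bound was not previously attained even by a sequential polynomial-time algorithm. The algorithm pays for it with a large power of $1/\epsilon$, depending on $d$, in the number of processors.

Next we remove that power by boosting, at the price of a factor $1+\alpha$ on $\mathrm{opt}$. The resulting learner has polylogarithmic time and work $\tilde O(s^d/\epsilon+s^{d+\gamma})$. In particular, on noise-free data its work is nearly linear in the number of examples that any learner must read.

Finally, we replace halfspaces by any efficiently listable class in which $k$ members divide the domain into $O(k^d)$ parts. This covers surfaces of bounded degree under arbitrary distributions.

## 2. Preliminaries

Labels are $\pm1$. The class $\mathcal C_s^{\rm linear}$ consists of the functions $F(h_1(x),\dots,h_s(x))$ on $\mathbb R^d$, where $F$ is arbitrary and the $h_i$ are indicators of open or closed halfspaces. The learner is given $s$ and $0<\epsilon,\delta\le1/2$. Its hypothesis need not belong to the class. For a labeled sample, $M^*$ denotes the least number of mistakes that a member of the target class makes on it.

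The positive integers $C_1,\dots,C_5$ depend only on $d$. Constants in $O(\cdot)$ may also depend on the fixed parameters $\alpha,\beta,\gamma$. The notation $\tilde O$ hides powers of the logarithms of $s$, $1/\epsilon$, $1/\delta$ and, where it appears, $1/\theta$.

In the *agnostic* model [23], examples are drawn from any distribution on $\mathbb R^d\times\{\pm1\}$. We write $\mathrm{err}(g)=\Pr[g(x)\ne y]$, and $\mathrm{opt}$ for the infimum of this error over the target class.

In the *malicious classification noise* model [28], points are drawn from any distribution and labeled by a target $f$. Each example is marked independently with probability $\eta<1/2$. An adversary who sees the whole sample then sets the labels of the marked examples. The goal is $\Pr[g(x)\neq f(x)]\le\epsilon$. We put $\theta=1-2\eta$. An upper bound on the noise rate can serve as $\eta$, since the adversary may leave labels unchanged.

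As in [9, 29], the machine is a randomized CRCW PRAM with unit-cost real arithmetic. A processor can draw a uniform number in $[0,1]$.

We use the following theorem of Li, Long and Srinivasan [24], in the form given in [19, Theorem 2.11].

**FACT 1** *Let $P$ be a distribution, let $\mathcal R$ be a family of sets of VC-dimension at most $V$, and let $0<p,a,\delta\le1/2$. There is an absolute constant $C$ such that the empirical distribution $\hat P$ of at least $C(V\ln(1/p)+\ln(1/\delta))/(a^2p)$ independent draws satisfies, with probability at least $1-\delta$,*
$$|\hat P(A)-P(A)|\le a\max\{P(A),p\}\quad\text{for all }A\in\mathcal R.$$

Thus $O((V+\log(1/\delta))/a^2)$ draws give additive accuracy $a$. Fact 1 also contains the net theorem [21]: for constant $V$, with probability at least $3/4$, every set of $\mathcal R$ missed by $t\ge2$ draws has measure $O((\ln t)/t)$.

A *simplex* is bounded, relatively open, and of any dimension from $0$ to $d$. A hyperplane *crosses* a simplex if the simplex has points strictly on both sides of it. Otherwise, an affine function defining the hyperplane is everywhere positive, everywhere negative or everywhere zero on the simplex. These conventions let us handle degenerate samples.

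Crossing a given simplex is a Boolean combination of at most $2(d+1)$ linear inequalities in the coefficients of the hyperplane. The net theorem therefore gives the following, in every dimension up to $d$, with $\rho(t)=t/(C_1\ln t)$.

> **(N)** Let $R$ consist of $t$ independent draws from a distribution on finitely many hyperplanes. With probability at least $3/4$, every simplex crossed by no member of $R$ is crossed by a set of hyperplanes of measure at most $1/\rho(t)$.

Let $\sigma$ be a simplex and $R$ a finite set of hyperplanes. The members of $R$ that cross $\sigma$ cut its closure into a complex of convex polytopes. Let $\Xi(\sigma,R)$ be the set of simplices of the barycentric subdivision of this complex that lie in $\sigma$. These *pieces* partition $\sigma$, and no member of $R$ crosses a piece. Let $X(\sigma,R)$ count the $d$-subsets of $R$ whose intersection is a single point of $\sigma$. We call $R$ *generic* if no $d+1$ of its members share a point.

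A *test* is an intersection of at most $2d$ halfspaces, where $\emptyset$ and $\mathbb R^d$ count as halfspaces. Every simplex is a test. By Sauer's lemma, tests cut at most $(q+1)^{2d(d+1)}$ subsets out of $q$ points.

Our hypotheses are rooted ordered trees. Every node has a label, and every node but the root has a test. A point starts at the root and repeatedly moves to the first child whose test contains it. When there is no such child, it receives the label of its current node. The *branching* of a tree is the largest number of children of a node. The *weight* of a tree is the sum of the heights of its nodes, a leaf having height zero.

## 3. Previous Work

Parallel PAC learning was introduced by Vitter and Lin [29]. Berger, Rompel and Shor [6] used parallel set covering to learn unions and intersections of simple concepts. The closest parallel result to ours is that of [9], described above.

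Bshouty, Goldman, Mathias, Suri and Tamaki [10] removed the restriction on slopes with a sequential algorithm based on set covering. It has a statistical query version that tolerates random classification noise. Composition theorems for base classes of constant VC-dimension, including versions for malicious errors, were given by Ben-David, Bshouty and Kushilevitz [5] and by Bshouty [8]. These works do not give sample-optimal agnostic learners.

Harms and Yoshida [20, Theorem 1.2] learn $\mathcal C_s^{\rm linear}$ agnostically under product distributions in time $O(\epsilon^{-2}(3ds/\epsilon)^d)$. For general distributions, the natural counterpart is a majority vote in each cell of a simplicial partition [25, 11]. That approach also uses about $s^d/\epsilon^{d+2}$ examples. Our contribution is therefore in the sample size, the parallel time and the work, and in attaining the three bounds together.

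Eden, Glinskih and Raskhodnikova [16] give fast proper agnostic learners, with optimal samples, for convex polygons with a constant number of sides in the plane. Alman, Patel and Servedio [1] treat a different regime, that of few halfspaces in high dimension, in subexponential time.

Several of our tools are borrowed.

- Lemma 2 is a randomized form of Matoušek's partition theorem and uses his idea of a test set [25].
- Lemma 3 follows Chazelle's vertex-counting analysis of hierarchical cuttings [13].
- Dynamic programming over recursive partitions is well established for axis-parallel cells [7, 12].
- Our allocation of budgets is the greedy rule for the multiple-choice knapsack problem [27].
- Section 5 adapts the agnostic boosters of Kalai and Kanade [22] and Feldman [17].
- Section 6 uses nets in the dual range space, in the manner of Chazelle and Welzl [14].

## 4. Learning $\mathcal C_s^{\rm linear}$ Under an Arbitrary Distribution

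We give a procedure that fits any labeled sample almost as well as the best member of $\mathcal C_s^{\rm linear}$, using a tree from a class of VC-dimension $O(s^d)$. We describe it sequentially and analyze it. We then derive the guarantees under noise, and last give the parallel implementation.

### 4.1. A Sequential Algorithm

The procedure first partitions space without looking at the labels, so that most examples lie in cells crossed by at most $k$ target hyperplanes. It then optimizes a tree inside each cell. A cell containing $X$ vertices of the target arrangement needs weight $O(X+k^{d-1/2})$. The first terms sum to at most $s^d$, whatever the partition. We stop partitioning early enough for the second terms to sum to $O(s^d)$ as well, and late enough for the problems in the cells to be small.

The first stage uses a subroutine **Split**, with constant parameters $t$ and $n_0$. Its input is a simplex $\sigma$ and a finitely supported distribution $\nu$ on $\sigma$. If $\sigma$ is a point, it returns $\{\sigma\}$. Otherwise it works in the affine hull of $\sigma$, as follows.

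1. Draw $n_0$ points from $\nu$. Let $N$ consist of these points and the vertices of $\sigma$. Let $Q$ be the set of hyperplanes of the affine hull spanned by points of $N$.
2. For $R\subseteq Q$ with $|R|\le t$ and $g\in Q$, let $A(R,g)$ be the fraction of the draws lying in pieces of $\Xi(\sigma,R)$ crossed by $g$.
3. Find a distribution on such $R$ that minimizes $\max_g\mathbb E_R\,A(R,g)$. Draw $R$ from it and return $\Xi(\sigma,R)$.

The last step is a linear program of constant size, so Split takes constant time.

Fix $0<\beta\le1/4$. With the constants of Lemmas 1 and 2 below, put $b=C_2t^d$ and $\kappa=t/(C_3\ln t)$. Choose $t$ so large that $\kappa\ge2$ and $b\le\kappa^{d+\beta}$.

The main procedure receives a sample $S$ of $m\ge s^d$ examples and a tolerance $0<\tau\le1/2$. Let $\ell$ be the largest integer with $\kappa^\ell\le\max\{1,s^{1-2\beta}\tau^{2d}\}$, and set
$$J=b^\ell,\qquad k=\min\Big\{s,\Big\lceil \frac{s}{\tau\kappa^\ell}\Big\rceil\Big\},\qquad n=\lceil C_5k^d\tau^{-3}\rceil,$$
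$$W=2C_4k^d,\qquad B=2C_4\big(s^d+Jk^{d-1/2}\big).$$
Lemma 3 supplies $C_4$, a constant $b_0$ and an integer $L=O(\log 2k)$. The constant $C_5$ is fixed in Lemma 6. Note that $W\le B$.

In a cell $\sigma$ we work with a subsample $S_\sigma$ of size $n$. Call a nonempty subset of $S_\sigma$ *admissible* if a test cuts it out. For admissible $A$ and integers $0\le i\le L$ and $0\le w\le W$, let $E(A,i,w)$ be the least of the following numbers:

- the number of examples in $A$ with the minority label;
- if $i\ge1$, the sums $\sum_jE(A_j,i-1,w_j)$, over partitions of $A$ into at most $b_0$ admissible sets $A_j$ and integers $w_j\ge0$ with $i+\sum_jw_j\le w$.

By induction, each entry comes with a tree of branching at most $b_0$, height at most $i$ and weight at most $w$ that makes exactly $E(A,i,w)$ mistakes on $A$. Figure 1 gives the whole procedure.

> **Fit$(S,\tau)$**
>
> 1. Take as root a $d$-simplex containing all points of $S$. For $\ell$ levels, apply Split to each simplex of the current level, with $\nu$ uniform on the examples in it. The pieces that contain examples become its children.
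> 2. For each leaf $\sigma$, containing $m_\sigma$ examples, form $S_\sigma$ by drawing $n$ of them with replacement. Compute $e_\sigma(w)=(m_\sigma/n)\,E(S_\sigma,L,w)$ for $0\le w\le W$.
> 3. Sort the maximal linear segments of the lower convex envelopes of all the $e_\sigma$ by slope, most negative first. Take the shortest prefix whose horizontal lengths sum to at least $B$, or the whole list if there is none. Let $w_\sigma$ be the total length taken from $e_\sigma$.
> 4. Make each leaf $\sigma$ the root of the tree belonging to $E(S_\sigma,L,w_\sigma)$. Label the other nodes of Step 1 with $+1$ and return the resulting tree.

*Figure 1. Fitting a tree to an arbitrarily labeled sample.*

### 4.2. Analysis

We begin with the geometry.

**LEMMA 1** *Let $t\ge1$ and $|R|\le t$. Then $|\Xi(\sigma,R)|\le C_2t^d$. If $R$ is generic, then also $|\Xi(\sigma,R)|\le C_2(X(\sigma,R)+t^{d-1})$.*

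**Proof:** Let $j=\dim\sigma$. Pieces correspond to chains of faces of the complex, and every chain extends to a complete flag $F_0\subset\dots\subset F_j$. It suffices to count flags. A flag is determined by the affine hulls of its faces and $j$ choices of side. The hulls are determined by an ordered list of $j$ independent hyperplanes through $F_0$, taken from $R$ and the facets of $\sigma$. Hence there are $O(t^j)$ flags. This proves the first bound, and the second when $j<d$.

Let $j=d$ and let $R$ be generic. There are $O(t^{d-1})$ lists that include a facet, and $d!\,X(\sigma,R)$ lists from $R$ that meet in $\sigma$. Each remaining list consists of members of $R$ that meet at a boundary point. Such a point is also the intersection of a facet hyperplane with $d-1$ members of $R$. So there are $O(t^{d-1})$ such points, and by genericity each accounts for at most $d!$ lists. □

**LEMMA 2** *For every $t\ge2$ there is an $n_0$ with the following property. For all $\sigma$, $\nu$ and every fixed hyperplane $h$, the pieces returned by Split that $h$ crosses have expected total $\nu$-measure at most $C_3(\ln t)/t$.*

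**Proof:** We may assume that $h$ crosses $\sigma$. By (N), for every distribution on $g\in Q$ some $R$ has $\mathbb E_g\,A(R,g)\le1/\rho(t)$. By the minimax theorem, the distribution chosen by Split has $\mathbb E_R\,A(R,g)\le1/\rho(t)$ for every $g\in Q$.

Choose $n_0$ by Fact 1 so that, with probability at least $1-1/t$, the draws estimate the measure of every test within $t^{-d-1}$. Fix such draws. By Lemma 1, the pieces crossed by any one $g\in Q$ have expected measure at most $1/\rho(t)+C_2/t$.

Let $j=\dim\sigma$, and let $\lambda$ be an affine function on the affine hull of $\sigma$ that defines $h$ there. Consider the cone of affine functions that are nonnegative at the points of $N$ where $\lambda\ge0$, and nonpositive at the other points of $N$. This cone contains $\lambda$. It is pointed because $N$ spans the hull. Carathéodory's theorem gives
$$\lambda=\lambda_1+\dots+\lambda_p,\qquad p\le j+1,$$
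where each $\lambda_i$ generates an extreme ray. Such a function vanishes at $j$ affinely independent points of $N$, so its zero set $g_i$ belongs to $Q$. The $g_i$ do not depend on $R$.

Suppose that $h$ crosses a piece and no $g_i$ does. Each $\lambda_i$ has constant sign on the piece, while their sum takes both signs. The piece therefore lies in a wedge $\{\lambda_i>0>\lambda_{i'}\}$. By the definition of the cone, this wedge contains no point of $N$. It is the restriction of a test to the hull, so its measure is at most $t^{-d-1}$.

Allowing for the failure of the draws, the expected measure crossed by $h$ is at most
$$(d+1)\Big(\frac1{\rho(t)}+\frac{C_2}t\Big)+\frac{(d+1)^2}{t^{d+1}}+\frac1t\le \frac{C_3\ln t}{t}$$
for a suitable $C_3$. □

The next lemma gives the tree with which the dynamic program competes. The learner does not have to construct it.

**LEMMA 3** *There are constants $b_0,C_4$ depending only on $d$, and for each $k\ge1$ an integer $L=O(\log2k)$, with the following property. For every simplex $\sigma$ and generic set $H$ of at most $k$ hyperplanes, there is a tree of simplices with root $\sigma$ such that*

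1. *each internal node is partitioned by its at most $b_0$ children;*
2. *all leaves have depth $L$, and none is crossed by a member of $H$;*
3. *the weight is at most $C_4(X(\sigma,H)+k^{d-1/2})$.*

**Proof:** Fix $t_0$ so that $\rho=\rho(t_0)\ge4$ and $C_2t_0^{d-1}\le\rho^{d-1/2}$. Put $b_0=C_2t_0^d$, $X=X(\sigma,H)$ and $k_i=k\rho^{-i}$. Let $L$ be the least integer with $k_L<1$, so that $k_L\ge1/\rho$. We maintain that at most $k_i$ members of $H$ cross a node of depth $i$.

Consider a node $\sigma'$ of depth $i<L$, and let $H'$ be the set of members of $H$ crossing it. If $|H'|\le k_{i+1}$, give it the single child $\sigma'$.

Otherwise let $R$ consist of $t_0$ uniform draws from $H'$. By (N), with probability at least $3/4$ every piece of $\Xi(\sigma',R)$ is crossed by at most $k_{i+1}$ members of $H$. A given $d$-subset of $H'$ lies in $R$ with probability at most $(t_0/|H'|)^d$. By Markov's inequality, with probability at least $1/2$,
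$$X(\sigma',R)\le2X(\sigma',H)(t_0/k_{i+1})^d.$$
Some $R$ has both properties. We take its pieces as the children.

Let $N_i$ be the number of nodes of depth $i$. These nodes are disjoint, so their values $X(\sigma',H)$ sum to $X$. Lemma 1 gives
$$N_{i+1}\le\rho^{d-1/2}N_i+2C_2t_0^d\,X\,k_{i+1}^{-d}.$$
In terms of $a_i=N_ik_i^{d-1/2}$, this reads $a_{i+1}\le a_i+O(Xk_{i+1}^{-1/2})$. The increments form a geometric series and $k_L\ge1/\rho$. Hence $a_i=O(X+k^{d-1/2})$ for all $i\le L$.

Since $k_i\ge\rho^{L-i-1}$ and $\rho^{d-1/2}\ge2$, it follows that
$$N_i=O\big((X+k^{d-1/2})\,2^{-(L-i)}\big).$$
The weight is $\sum_i(L-i)N_i=O(X+k^{d-1/2})$. □

Bounding the VC-dimension through the number of nodes would lose a logarithmic factor. Using the weight avoids this loss.

**LEMMA 4** *For any constant bound on the branching and any $w\ge1$, the trees of weight at most $w$ have VC-dimension $O(w)$.*

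**Proof:** Such a tree has at most $w$ internal nodes, so there are $2^{O(w)}$ choices of shape and labels. Fix one choice and a set of $q$ points.

Choose the tests from the root down. If $q_v$ points reach an internal node $v$, there are $(q_v+1)^{O(1)}$ ways to route them at $v$. The total number of routings is at most the largest possible value of $\prod_v(q_v+1)^{O(1)}$. To see this, choose uniformly at each step: every routing then has probability at least the reciprocal of that value.

Let $v$ have height $j_v\ge1$, and put $z_v=2^{j_v}q/w$. Since $1+q_v\le(1+z_v)(1+q_v/z_v)$,
$$\ln(1+q_v)\le j_v+\ln(1+q/w)+q_v/z_v.$$
No point reaches two nodes of the same height. Therefore $\sum_vq_v/z_v\le\sum_{j\ge1}w2^{-j}=w$, and
$$\sum_v\ln(1+q_v)\le2w+w\ln(1+q/w).$$
If the points are shattered, then $q\ln2=O(w(1+\ln(1+q/w)))$. This forces $q=O(w)$. □

**LEMMA 5** *We have $J\le s^{d-\beta}$ and $k\le2\kappa s^{2\beta}\tau^{-2d-1}$. The tree returned by Fit has constant branching, height $O(\log2s)$ and weight $O(s^d)$, with constants independent of $\tau$ and $S$.*

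**Proof:** Put $u=\kappa^\ell$. Since $u\le s$, we have $k\le2s/(\tau u)$. The maximality of $\ell$ gives $\kappa u>s^{1-2\beta}\tau^{2d}$, and the bound on $k$ follows.

If $\ell=0$, then $J=1$ and $Jk^{d-1/2}\le s^d$. Otherwise $u\le s^{1-2\beta}\tau^{2d}$. In that case
$$J\le u^{d+\beta}\le s^{(1-2\beta)(d+\beta)}\le s^{d-\beta}$$
and
$$Jk^{d-1/2}\le(2/\tau)^d\,u^\beta u^{1/2}s^{d-1/2}\le(2/\tau)^d\,s^\beta\, s^{1/2-\beta}\tau^d\,s^{d-1/2}=2^ds^d.$$
In both cases $B=O(s^d)$.

A segment in Step 3 has length at most $W\le B$, so $\sum_\sigma w_\sigma\le2B$. Step 1 creates at most $2J$ nodes, each of final height at most $\ell+L=O(\log2s)$. They add $O(s^{d-\beta}\log2s)=O(s^d)$ to the weight. □

**LEMMA 6** *For every sample $S$, with probability at least $1/2$ the tree returned by Fit makes at most $M^*+6\tau m$ mistakes on $S$.*

**Proof:** We first show that
$$\sum_\sigma e_\sigma(w_\sigma)\le\sum_\sigma e_\sigma(w'_\sigma)\tag{1}$$
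for all integers $0\le w'_\sigma\le W$ with $\sum_\sigma w'_\sigma\le B$.

Each $e_\sigma$ is nonincreasing, so (1) is clear if all segments are taken. Otherwise $\sum_\sigma w_\sigma\ge B$. Let $-\mu\le0$ be the last slope taken. The segments taken from $e_\sigma$ cover $[0,w_\sigma]$, and $e_\sigma$ agrees with its envelope at $w_\sigma$. The slopes before this point are at most $-\mu$, and those after it are at least $-\mu$. Thus $w_\sigma$ minimizes $e_\sigma(w)+\mu w$. Summing over $\sigma$ proves (1).

Now fix $f\in\mathcal C_s^{\rm linear}$ with $M^*$ mistakes on $S$. Without changing $f$ on $S$, we can move its hyperplanes off the sample points and then perturb them to be generic. Call a leaf of Step 1 *heavy* if more than $k$ of them cross it. Let $Z$ be the number of examples in heavy leaves.

A hyperplane that crosses a child also crosses its parent. Applying Lemma 2 at each level, the leaves crossed by a fixed hyperplane contain at most $m\kappa^{-\ell}$ examples in expectation. If $k=s$, no leaf is heavy. Otherwise $\mathbb EZ\le sm\kappa^{-\ell}/k$. In both cases $\mathbb EZ\le\tau m$.

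For a leaf $\sigma$, consider the trees of branching at most $b_0$ and weight at most $W$. Let $D_\sigma$ be the largest absolute difference between the mistake rate of such a tree on $S_\sigma$ and its rate on all $m_\sigma$ examples in $\sigma$. By Lemma 4 and Fact 1, a suitable $C_5$ gives $D_\sigma\le\tau/2$ with probability at least $1-\tau/2$, conditionally on Step 1. Hence $\mathbb E\sum_\sigma m_\sigma D_\sigma\le\tau m$.

If $\sigma$ is heavy, put $w'_\sigma=0$. Then $e_\sigma(w'_\sigma)\le m_\sigma$.

If $\sigma$ is not heavy, apply Lemma 3 to the hyperplanes of $f$ that cross it. Let $w'_\sigma\le W$ be the weight of the resulting tree. The function $f$ is constant on each of its leaves, so the tree can be labeled to equal $f$ on $\sigma$. After nodes that miss $S_\sigma$ are deleted, its partitions are among those allowed in the recurrence for $E$. By induction on height, $E(S_\sigma,L,w'_\sigma)$ is at most its number of mistakes on $S_\sigma$. Therefore
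$$e_\sigma(w'_\sigma)\le(\text{mistakes of }f\text{ on the examples in }\sigma)+m_\sigma D_\sigma.$$

There are at most $J$ leaves, and they are disjoint. The hyperplanes of $f$ have at most $s^d$ subsets of size $d$. Thus $\sum_\sigma w'_\sigma\le C_4(s^d+Jk^{d-1/2})\le B$, and (1) applies. The number of mistakes of the returned tree is at most
$$\sum_\sigma\big(e_\sigma(w_\sigma)+m_\sigma D_\sigma\big)\le M^*+Z+2\sum_\sigma m_\sigma D_\sigma.$$
The terms after $M^*$ are nonnegative and have total expectation at most $3\tau m$. Markov's inequality completes the proof. □

### 4.3. Handling Agnostic and Malicious Classification Noise

An approximate minimizer of the number of mistakes succeeds in both noise models. We state this for a general target class, for use again in Section 6.

**LEMMA 7** *Let $\mathcal G$ have VC-dimension at most $V$. Each of the following holds with probability at least $1-\delta/2$ over the sample.*

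*(a) In the agnostic model, with a suitable $m=O((V+\log(1/\delta))/\epsilon^2)$, every $g\in\mathcal G$ with at most $M^*+\epsilon m/4$ mistakes has $\mathrm{err}(g)\le\mathrm{opt}+\epsilon$.*

*(b) Under malicious classification noise, with a suitable $m=O((V\log(1/\epsilon)+\log(1/\delta))/(\epsilon\theta^2))$, every $g\in\mathcal G$ with at most $M^*+\epsilon\theta m/2$ mistakes has $\Pr[g\ne f]\le\epsilon$.*

**Proof:** For (a), fix $f$ in the target class with error at most $\mathrm{opt}+\epsilon/4$. By Fact 1, the sample estimates the error of every member of $\mathcal G\cup\{f\}$ within $\epsilon/4$. Then $\mathrm{err}(g)\le\mathrm{err}(f)+3\epsilon/4$.

For (b), regard an example as a point together with its mark. These pairs are independent and identically distributed, whatever the adversary does. Apply Fact 1, with $p=\epsilon$ and $a=\theta/4$, to the sets
$$\{g\ne f\}\times\{\text{marked}\}\quad\text{and}\quad\{g\ne f\}\times\{\text{unmarked}\},\qquad g\in\mathcal G.$$
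They have VC-dimension $O(V)$.

Suppose $q=\Pr[g\ne f]>\epsilon$. At least $(1-\eta-\theta/4)qm$ unmarked examples lie in $\{g\neq f\}$, and on each of them $g$ errs while $f$ does not. At most $(\eta+\theta/4)qm$ marked examples lie there. So $g$ makes at least $\theta qm/2>\epsilon\theta m/2$ more mistakes than $f$. Since $f$ makes at least $M^*$ mistakes, $g$ exceeds the stated bound. □

### 4.4. A Parallel Algorithm

**LEMMA 8** *There is a constant $c=c(d)$ such that, for every fixed $0<\gamma\le1$ and a suitable $\beta$, Fit runs in time $O(\log(m/\tau))$ on $O(m^{1+\gamma}\tau^{-c})$ processors.*

**Proof:** *Step 1.* Generate $n_0\ell$ independent random orderings of $S$ at the outset, by sorting random keys. With Cole's sort [15] this takes time $O(\log m)$ on $O(m\log2m)$ processors. Each level has $n_0$ orderings of its own. A node obtains its draws by taking its first example in each of them.

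These first examples are found in constant time by a standard method (see [18]). Write the ranks with $\lceil1/\beta\rceil$ digits in base $\lceil m^\beta\rceil$, and process the digits from the most significant. Each surviving example marks its digit in a table belonging to its node. The least marked digit is found by comparing all pairs, with $O(m^{2\beta})$ processors per node. Examples with a larger digit drop out.

One processor per node then runs Split, and one processor per example finds the child containing it. Each level thus takes constant time.

*Step 2.* Sorting the examples by leaf lets us draw all the $S_\sigma$ in time $O(\log m)$.

To list the admissible sets, consider a subset of $S_\sigma$ cut out by a halfspace, and let $z_i=\pm1$ record membership in it. The system $z_i(a\cdot x_i+a_0)\ge1$ is feasible. Its solution $(a,a_0)$ of least norm lies in the span of the normals of its tight constraints. It is therefore the least-norm solution of at most $d+1$ independent equations $z_i(a\cdot x_i+a_0)=1$. Solving all such small systems lists $O(n^{d+1})$ halfspaces that realize every such subset. Their $2d$-tuples realize every admissible set.

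Since $W=O(n)$, the recurrence for $E$ has polynomially many entries and alternatives. We count labels and check all candidate partitions once, in time $O(\log n)$. The $L$ layers of the table then take constant time each, because a minimum can be found by comparing all pairs. The convex envelope also takes time $O(\log n)$. All this needs $O(n^{c_0})$ processors per leaf. The exponent $c_0\ge1$ depends only on $d$ and $b_0$, and in particular not on $\beta$.

*Steps 3 and 4.* We sort at most $JW$ segments, compute prefix sums, and follow the stored choices for $L$ levels.

The total time is $O(\log m+\log n)$, and the number of processors is
$$O(m\log2m+Jm^{2\beta}+Jn^{c_0}).$$
By Lemma 5, $J\le m$ and $n=O(s^{2\beta d}\tau^{-d(2d+1)-3})$. Taking $\beta=\gamma/(4dc_0)$ gives the claim. □

We can now state the main result.

**THEOREM 1** *For every $d$ there is a constant $c$ such that the following holds for every fixed $\gamma>0$. The class $\mathcal C_s^{\rm linear}$ can be learned under any distribution, with confidence $1-\delta$, from $m$ examples in parallel time $O(\log m)$, as follows.*

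*(a) In the agnostic model, error $\mathrm{opt}+\epsilon$ is reached with*
$$m=O\Big(\frac{s^d+\log(1/\delta)}{\epsilon^2}\Big)$$
*and $O(m^{1+\gamma}\epsilon^{-c}\log(1/\delta))$ processors.*

*(b) Under malicious classification noise of rate $\eta<1/2$, error $\epsilon$ is reached with*
$$m=O\Big(\frac{s^d\log(1/\epsilon)+\log(1/\delta)}{\epsilon(1-2\eta)^2}\Big)$$
*and $O(m^{1+\gamma}(\epsilon(1-2\eta))^{-c}\log(1/\delta))$ processors.*

*The hypothesis has size $O(s^d)$, and one processor evaluates it in time $O(\log2s)$.*

**Proof:** By Lemmas 4 and 5, all outputs of Fit lie in one class of VC-dimension $V=O(s^d)$, which does not depend on the sample. Draw $m\geq s^d$ examples as required by Lemma 7. Put $\tau=\epsilon/24$ in case (a) and $\tau=\epsilon\theta/12$ in case (b).

Run $\lceil\log_2(2/\delta)\rceil$ independent copies of Fit on this one sample, in parallel. Return the tree with the fewest mistakes. Counting mistakes takes time $O(\log m)$ and $m$ processors per copy.

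By Lemma 6, with probability at least $1-\delta/2$ the returned tree makes at most $M^*+6\tau m$ mistakes. Lemma 7 then gives the error bound. Since $1/\tau=O(m)$, Lemma 8 gives the time and processor bounds. The last sentence of the theorem follows from Lemma 5. □

**COROLLARY 1** *Let $\epsilon$ and $\delta$ be below a suitable absolute constant. The sample size in Theorem 1(a) is optimal up to a constant factor, and that in Theorem 1(b) is optimal up to a factor $O(\log(1/\epsilon))$. For fixed $\epsilon,\delta,\eta$, the work is $O(s^{d+\gamma})$ for any fixed $\gamma>0$, and every learner needs work $\Omega(s^d)$.*

**Proof:** Placing $\lfloor s/d\rfloor$ hyperplanes across each axis creates at least $(s/d)^d$ boxes, which can be labeled freely. So the class has VC-dimension $V\ge(s/d)^d$, even when the slopes are known.

Learning a class of VC-dimension $V\ge2$ requires $\Omega((V+\log(1/\delta))/\epsilon^2)$ examples in the agnostic model [2, Theorem 5.2]. It requires $\Omega((V+\log(1/\delta))/(\epsilon\theta^2))$ examples under random classification noise [3], which the adversary can produce by flipping every marked label. The learner must read these examples. The upper bound on the work is Theorem 1 with a smaller $\gamma$. □

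## 5. Boosting To Reduce the Work's Dependence on $\epsilon$

We now call the algorithm of Theorem 1 only with constant accuracy. The potential function below is that of Kalai and Kanade [22]. The step that negates the current hypothesis appears in [22] and [17]. Feldman [17, Theorem 3.5] obtains a multiplicative guarantee of the same kind, with a number of rounds about the inverse of the final error. A parallel algorithm needs polylogarithmically many rounds, so we give the analysis in full.

**LEMMA 9** *Fix $0<\alpha\le1/2$. Suppose that, under any distribution and with any requested confidence, an algorithm $\mathcal A$ returns a hypothesis of error at most $\mathrm{opt}+\alpha/12$ from a class of VC-dimension at most $V$. Then error $(1+7\alpha)(\mathrm{opt}+2\epsilon)$ can be reached with confidence $1-\delta$ from*
$$m=(V/\epsilon)\,\mathrm{polylog}(V/(\epsilon\delta))$$
*examples in $T=O(\log^2m)$ rounds. A round calls $\mathcal A$ once on a reweighting of the sample, with confidence $1-\delta/(2T)$, and evaluates its hypothesis on the sample. It uses a further $O(\log m)$ time on $m$ processors.*

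**Proof:** Put $\xi=\alpha/12$, and let $\Lambda$ be the least multiple of $\xi$ with $e^\Lambda\ge2m/\xi^2$. Define $\phi(z)=e^{-z}$ for $z\ge0$ and $\phi(z)=1-z$ for $z\le0$. We maintain a function $F$ with values in $[-\Lambda,\Lambda]$, initially zero, and take $\operatorname{sign}0=1$. Set
$$u_i=\min\{1,e^{-y_iF(x_i)}\},\qquad U=\sum_iu_i,$$
$$\Phi=\sum_i\phi(y_iF(x_i)),\qquad \Gamma(g)=\sum_iu_iy_ig(x_i).$$

In each round, run $\mathcal A$ on the distribution $u_i/U$, which is sampled by prefix sums and binary search. Let $g$ be whichever of its output and $-\operatorname{sign}F$ has the larger $\Gamma$. Replace $F$ by $F+\xi g$, clipped to $[-\Lambda,\Lambda]$. At the end, return the iterate $\operatorname{sign}F$ with the fewest mistakes. All calls succeed with probability at least $1-\delta/2$, and we assume that they do.

Suppose that $\operatorname{sign}F$ makes $M>(1+\alpha)M^*$ mistakes. Each of these examples has weight one, so $U\ge M\ge1$ and $\Gamma(-\operatorname{sign}F)=2M-U$. A concept $f$ with $M^*$ mistakes has $\Gamma(f)\ge U-2M^*$.

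If $U\ge3M^*$, then $\Gamma(f)\ge U/3$. Otherwise the average of $\Gamma(f)$ and $\Gamma(-\operatorname{sign}F)$ is at least $M-M^*>\alpha U/3$. The output of $\mathcal A$ has $\Gamma$ at least $\Gamma(f)-\alpha U/6$. In either case,
$$\Gamma(g)\ge\alpha U/6=2\xi U.$$

The function $\phi$ is continuously differentiable, with derivative $-u_i$ at $y_iF(x_i)$. Within distance $\xi$ of that point, its derivative is $2u_i$-Lipschitz. The step therefore lowers $\Phi$ by at least $\xi\Gamma(g)-\xi^2U\ge\xi^2U$. Clipping raises it by at most $me^{-\Lambda}\le\xi^2U/2$.

Since $\Phi\le(1+\Lambda)U$, the round multiplies $\Phi$ by at most $1-\xi^2/(2+2\Lambda)$. Initially $\Phi=m$, and always $\Phi\ge M$. So within $T=O(\Lambda\log m)=O(\log^2m)$ rounds, some iterate makes at most $(1+\alpha)M^*$ mistakes.

The output is determined by at most $T$ choices, each a hypothesis of $\mathcal A$ or the instruction to use $-\operatorname{sign}F$. On $q$ points this gives at most $(T+1)((q+1)^V+1)^T$ labelings. The possible outputs thus have VC-dimension $O(TV\log(2TV))$.

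Fix a concept of error at most $\mathrm{opt}+\epsilon$. For the stated $m$, Fact 1 applies, with $p=\epsilon$, $a=\alpha$ and confidence $1-\delta/2$, to the error sets of this concept and of all possible outputs. The returned hypothesis then has error at most $\epsilon$, or else at most
$$\frac{(1+\alpha)^2}{1-\alpha}(\mathrm{opt}+2\epsilon)\le(1+7\alpha)(\mathrm{opt}+2\epsilon).\qquad\square$$

**THEOREM 2** *For fixed $d$ and $\alpha,\gamma>0$, the class $\mathcal C_s^{\rm linear}$ can be learned in the agnostic model to error $(1+\alpha)\,\mathrm{opt}+\epsilon$, with confidence $1-\delta$, from $m=\tilde O(s^d/\epsilon)$ examples. The algorithm takes time $O(\log^3m)$ on $\tilde O(s^d/\epsilon+s^{d+\gamma})$ processors.*

**Proof:** Apply Lemma 9 to Theorem 1(a), rescaling $\alpha$, $\epsilon$ and $\gamma$. Here $V=O(s^d)$. Each call has constant accuracy, so it takes time $O(\log m)$ on $\tilde O(s^{d+\gamma})$ processors. Its tree is evaluated on the sample in time $O(\log m)$. □

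## 6. Learning Non-Linear Concepts Under an Arbitrary Distribution

Let $\mathcal H$ be a fixed class of subsets of any domain, with constant-time membership tests. We identify sets with their indicators. The *atoms* of $R\subseteq\mathcal H$ are the classes of points that belong to the same members of $R$. We assume the following.

1. Any $k$ members of $\mathcal H$ have $O(k^d)$ atoms.
2. Given $m$ points, members of $\mathcal H$ realizing all of its dichotomies on them can be listed in polylogarithmic time on polynomially many processors.

The first assumption bounds the dual VC-dimension of $\mathcal H$, and hence its VC-dimension [4]. Sets defined by one polynomial inequality of bounded degree in $\mathbb R^d$ satisfy both assumptions. For the first, $k$ such polynomials have $O(k^d)$ sign patterns [26]. For the second, the sets are halfspaces in the space of monomials and can be listed as in Lemma 8.

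**THEOREM 3** *Boolean functions of $s$ members of $\mathcal H$ can be learned under any distribution, with confidence $1-\delta$, in time polylogarithmic in the sample size on polynomially many processors. The following sample sizes suffice:*

- *$\tilde O(s^d/\epsilon^{d+2})$ for agnostic error $\mathrm{opt}+\epsilon$;*
- *$\tilde O(s^d/(\epsilon^{d+1}\theta^{d+2}))$ for error $\epsilon$ under malicious classification noise;*
- *$\tilde O(s^d/\epsilon)$ for agnostic error $(1+\alpha)\,\mathrm{opt}+\epsilon$, with $\alpha>0$ fixed.*

**Proof:** We give a substitute for Fit. Start with $R=\emptyset$ and the list $\mathcal L$ of the second assumption. In each round, add to $R$ a set of $t=O((s/\tau)\log(s/\tau))$ uniform draws from $\mathcal L$. For each sample point $x$, let $x'$ be the first sample point in its atom of $R$. Delete from $\mathcal L$ every $h$ for which $h(x)\ne h(x')$ on at most $\tau m/s$ examples.

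The sets $\{h:h(x)\ne h(y)\}$, over all pairs $x,y$, have bounded VC-dimension. By the net theorem, with probability at least $3/4$ every pair in a common atom is separated by at most a fraction $\tau/(2s)$ of $\mathcal L$. Markov's inequality then shows that at least half of $\mathcal L$ is deleted. We stop after $O(\log m)$ rounds, which empty $\mathcal L$ with probability at least $1/2$. Each round takes polylogarithmic time.

A deleted $h$ agrees with a Boolean function of $R$ on all but $\tau m/s$ examples, and this remains true as $R$ grows. When $\mathcal L$ is empty, every target concept therefore agrees with a Boolean function of $R$ on all but $\tau m$ examples. Give each atom its majority label, using $+1$ for atoms without examples. This hypothesis makes at most $M^*+\tau m$ mistakes.

The hypothesis is a Boolean function of $s'=O(t\log m)$ members of $\mathcal H$. Such functions give at most $(q+1)^{O(s')}2^{O(s'^d)}$ labelings of $q$ points. Their VC-dimension is thus $(s/\tau)^d\,\mathrm{polylog}(sm/\tau)$.

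Repeat the procedure as in Theorem 1 and apply Lemma 7, with $\tau=\epsilon/4$ or $\tau=\epsilon\theta/2$. This gives the first two bounds. The third follows from the first, taken at constant accuracy, and Lemma 9. □

## 7. Concluding Remarks

In constant dimension, Boolean functions of halfspaces can be learned agnostically in logarithmic parallel time from an optimal number of examples. The guarantee of Fit holds for every sample, so it also covers corrupted points. If an adversary replaces a fraction $\eta$ of the examples, every mistake rate changes by at most $\eta$, and the learner of Theorem 1(a) has error at most $\mathrm{opt}+2\eta+\epsilon$.

Three gaps remain. First, the exponent $c$ in Theorem 1 is large, and for small $\epsilon$ our processor bound exceeds that of [9]. Theorem 2 removes this cost only for the multiplicative guarantee. Second, Theorem 1(b) is a factor $\log(1/\epsilon)$ above the lower bound of Corollary 1. Third, we do not know whether the sample size $O(s^d/\epsilon^2)$ can be attained efficiently for every base class of Section 6.
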